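\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Universal tracking with small feedback effort:\\ generic necessity of local contraction metrics\\ and a zero--two law for driftless systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when one causal controller can track all trajectories of a nonlinear system, assuming no Lyapunov function, convergence rate or Lipschitz gain. Reference inputs are smooth and bounded in amplitude but not in rate, and stability is uniform over the references. The \emph{effort} of a controller is the size of its correction for vanishing initial error, relative to the amplitude bound. We prove that no continuous controller of effort below two, even a dynamic and time-varying one, is stable for all references sufficiently close to an equilibrium or periodic solution with a nondegenerate unstable uncontrollable mode. Hence, for a generic control-affine system, such a controller exists near an equilibrium with full-rank input matrix if and only if there is a local control contraction metric. A linear static feedback then suffices. For driftless systems with bracket-generating inputs of full rank we obtain a sharp result over all causal controllers, continuous or not: the infimal effort for asymptotic tracking is zero under full actuation, and exactly two otherwise.
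\end{abstract}

\section{Introduction}

A tracking controller usually receives its reference from a planner, and is expected to work for whichever feasible trajectory arrives. Contraction analysis \cite{LS} is well suited to this requirement. A control contraction metric (CCM) certifies that all trajectories are exponentially stabilizable, and it can be sought by convex optimization \cite{MS}; see \cite{CM} for Finsler metrics. It is natural to ask how much is lost by insisting on such a certificate.

Manchester and Slotine \cite{MS} showed that feedback linearizable systems have a CCM. Yi, Wang and Manchester \cite{YWM} derived a CCM and a dual detectability condition from universal asymptotic tracking, and showed that integral action does not relax the CCM condition. Their starting point is a smooth incremental Lyapunov function with quadratic bounds, whose Hessian is the metric. This hypothesis excludes the controllers most likely to outperform a CCM. Non-Lipschitz feedback can stabilize an equilibrium whose linearization has an unstable uncontrollable mode \cite{Kaw}, and continuous time-varying feedback can exploit Lie brackets \cite{Cor92,Cor95}. Such closed loops need not have a linearization.

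The closest result that covers controllers of this kind is due to Liz\'arraga \cite{Liz}. Under a splitting hypothesis on the input vector fields, which holds for the usual wheeled vehicles, he showed that no sufficiently regular time-varying feedback asymptotically stabilizes every feasible trajectory. Designs for such systems therefore assume excitation \cite{JN} or aim at practical tracking \cite{MoS}; see \cite{WW} for a recent instance with pivoted actuators.

This paper shows that the quadratic effects which help to stabilize one trajectory are of no use against all trajectories, because the reference can move as the mirror image of the plant. In the setting of Section~\ref{sec:pre} (local and uniform stability, no preview, no bound on the rate of the reference input), the contributions are as follows.
\begin{itemize}
\item[1)] An unstable uncontrollable mode along an equilibrium or a periodic solution rules out every continuous controller of effort below two on nearby references, provided that the mode is nondegenerate at second order. No splitting or symmetry is assumed.
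\item[2)] For generic systems, at every equilibrium with full-rank input matrix, stable tracking by such a controller is equivalent to the existence of a local CCM, and to exponential tracking by linear static feedback. The two main conclusions of \cite{YWM} thus hold locally and generically without the Lyapunov hypothesis. An example shows that genericity cannot be omitted.
\item[3)] No underactuated driftless system admits universal asymptotic tracking with effort below two, even with discontinuous controllers or with integrators added to the inputs. For bracket-generating systems without added integrators, every effort above two suffices.
\end{itemize}

Section~\ref{sec:pre} fixes the problem. Section~\ref{sec:main} proves the first two results, and Section~\ref{sec:further} the third. Examples and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\medskip
\noindent\textbf{Notations.} Vector fields are smooth, $|\cdot|$ is the Euclidean norm, and $[a,b]=Db\,a-Da\,b$. For $B$ of full column rank, $B^\dagger=(B^\top B)^{-1}B^\top$. Inequalities involving inputs or time derivatives hold almost everywhere.

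\section{Preliminary}\label{sec:pre}

The plant and the reference obey
\begin{equation}\label{sys}
\dot x=F(x,u):=f(x)+B(x)u,\qquad \dot x_d=F(x_d,u_d),
\end{equation}
with $x\in\R^n$ and $u\in\R^m$. The matrix $B=[b_1,\dots,b_m]$ has rank $m$ on the regions considered. We write
\[
A(x,u)=\partial_xF(x,u),\qquad e=x-x_d,\qquad v=u-u_d .
\]
A family of references $(\E,u_*,r)$ is specified by a bounded open set $\E\subset\R^n$, a smooth nominal input $u_*$ and an amplitude $r>0$. Its inputs are the smooth $u_d$ with $|u_d(t)-u_*(t)|\le r$ for all $t\ge0$. A reference is \emph{admissible} on a time interval if $x_d$ stays in $\E$ on that interval.

\begin{definition}
A \emph{controller} assigns a locally integrable input $u$ to each triple $(x(0),x_d(0),u_d)$. It is required to be causal: for the same initial states, reference inputs that agree on $[0,t]$ produce plant inputs that agree on $[0,t]$.
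\end{definition}

\begin{definition}\label{def:track}
On the family $(\E,u_*,r)$, a controller is
\begin{itemize}
\item[(S)] \emph{stable with effort} $\kappa\ge0$ if for every $\eps>0$ there is $\delta>0$ with the following property. For every $T$, if the reference is admissible on $[0,T]$ and $|e(0)|\le\delta$, then $x$ exists on $[0,T]$ and satisfies there
\begin{equation}\label{stab}
|e|\le\eps,\qquad |v|\le\kappa r+\eps;
\end{equation}
\item[(T)] a \emph{universal tracker with effort} $\kappa$ if (S) holds and, for some $\delta_0>0$, $e(t)\to0$ whenever $|e(0)|\le\delta_0$ and the reference is admissible on $[0,\infty)$;
\item[(C)] \emph{continuous} if, for some $\delta_0>0$ and every $T$, the input $u\in L^1[0,T]$ depends continuously on the initial states and on $u_d\in C^\infty[0,T]$, among data admissible on $[0,T]$ with $|e(0)|\le\delta_0$.
\end{itemize}
\end{definition}

\noindent\textbf{Problem Formulation.} Find the conditions on $(f,B)$ that follow from the existence of such controllers, and determine how small the effort can be.

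\begin{remark}
Zero effort is the usual situation. If a static feedback $u=\alpha(t,x,x_d,u_d)$ leaves $\{x=x_d\}$ invariant, then $\alpha=u_d$ on that set. If $\alpha$ is also continuous, uniformly in $t$, the first bound in \eqref{stab} implies the second with $\kappa=0$. Property (C) holds for dynamic time-varying feedbacks with continuous right-hand side, continuous initialization and unique closed-loop solutions. These may use derivatives of $u_d$. The uniformity of $\delta$ over the references is part of the definition. In \cite{YWM} it is supplied by the common Lyapunov function.
\end{remark}

We shall construct references that react to the controller, an idea that goes back to \cite{Liz}. The next lemma closes the resulting loop approximately, without any regularity. Its step sizes, whose sum diverges while their squares are summable, are borrowed from Besicovitch's solution of the lion and man problem \cite{Lit}.

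\begin{lemma}\label{lem:loop}
Let $0<r'<r$. Let $\Phi$ be a causal map that takes smooth functions $\omega:[0,\infty)\to\R^m$ with $|\omega|\le r$ to measurable functions with $|\Phi[\omega]|\le r'$. For every $\eta>0$ there is such an $\omega$ for which
\[
\theta(t):=\int_0^t(\omega-\Phi[\omega])\qquad\text{satisfies}\qquad \|\theta\|_{L^\infty}+\|\theta\|_{L^1}\le\eta .
\]
\end{lemma}

\begin{proof}
Take a smooth $\beta\ge0$ supported in $(0,1)$, with $\int\beta=1$ and $\max\beta<r/r'$. Divide $[0,\infty)$ into consecutive intervals $I_j=[t_j,t_{j+1}]$ of length $\tau_j=1/(j+J)$, $j\ge0$. Set $\omega=0$ on $I_0$ and
\begin{equation}\label{omega}
\omega(t)=\frac1{\tau_j}\,\beta\Big(\frac{t-t_j}{\tau_j}\Big)\int_{I_{j-1}}\Phi[\omega],\qquad t\in I_j,\quad j\ge1 .
\end{equation}
By causality this is a recursive definition. The function $\omega$ is smooth, and $|\omega|\le(1+1/J)r'\max\beta\le r$ for large $J$. Since $\theta(t_j)=-\int_{I_{j-1}}\Phi[\omega]$ for $j\ge1$, we have $|\theta|\le3r\tau_j$ on every $I_j$. Hence $\|\theta\|_{L^\infty}\le3r/J$ and $\|\theta\|_{L^1}\le3r\sum_j\tau_j^2$. Both bounds tend to zero as $J\to\infty$.
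\end{proof}

Note that $\beta$ and $J$ depend only on $r$, $r'$ and $\eta$.

\section{Main Results on Necessary Conditions}\label{sec:main}

We first establish the obstruction caused by a single unstable mode. We then show that, generically, it is the only obstruction near an equilibrium.

\subsection{Necessary Condition along Periodic References}

Let $m<n$. On the manifold $\N=\{(x,p):B(x)^\top p=0\}$ define
\[
g_i(x,p)=p^\top[b_i,f](x),\qquad G_{ij}(x,p)=p^\top[b_i,b_j](x).
\]

\begin{assumption}\label{ass}
The system has a smooth periodic solution $(x_*,u_*)$, possibly constant, with the following properties.
\begin{itemize}
\item[1)] There are $\mu>0$ and a nonzero $p_*(t)$, having a common period with $(x_*,u_*)$, such that
\begin{equation}\label{mode}
\dot p_*=\mu p_*-A(x_*,u_*)^\top p_*,\qquad B(x_*)^\top p_*=0 .
\end{equation}
\item[2)] The mode is \emph{nondegenerate}: $G$ has constant rank on $\N$ near the curve $\zeta_*=(x_*,p_*)$, and for every $t$ the bilinear form with matrix
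\[
L_{ij}(t)=p_*(t)^\top\big[b_j,[b_i,F(\cdot,u_*(t))]\big](x_*(t))
\]
is nonsingular on $\ker G(\zeta_*(t))$.
\end{itemize}
\end{assumption}

The first item says that $p_*^\top\delta x$ grows at rate $\mu$ along the differential dynamics, whatever the input $\delta u$. The second item is automatic when $G$ is invertible.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold and let $\kappa<2$. There is $r_0>0$ such that, for every $r\in(0,r_0]$ and every $\E$ containing the orbit of $x_*$, no continuous controller is stable with effort $\kappa$ on $(\E,u_*,r)$. For $\kappa=0$ the conclusion holds for all $r>0$.
\end{proposition}

\begin{proof}
The last claim follows from the first by reducing $r$. Fix $\kappa'\in(\kappa,2)$.

\smallskip
\emph{Step 1: an auxiliary covector.} Put $s=(x+x_d)/2$ and $w=(u+u_d)/2$. The equations for $s$ and $e$ are smooth, and affine in $(w,v)$. For bounded $w$, expansion about the midpoint gives
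\begin{equation}\label{mid}
\begin{aligned}
\dot s&=F(s,w)+O(|e|^2+|e||v|),\\
\dot e&=A(s,w)e+B(s)v+O(|e|^3+|e|^2|v|).
\end{aligned}
\end{equation}
The absence of quadratic terms from the second line is the reason for using the midpoint.

Let $\Pi=I-B(s)B(s)^\dagger$ and $\xi=B(s)^\dagger e$, so that $e=\Pi e+B(s)\xi$. For a constant $\rho>0$, define $p(t)$ by
\begin{equation}\label{peq}
\begin{aligned}
\Pi\dot p&=\Pi\big(\mu p-A(s,w)^\top p+\rho e\big),\\
b_i(s)^\top\dot p&=-p^\top Db_i(s)\dot s,\qquad i=1,\dots,m .
\end{aligned}
\end{equation}
These equations determine $\dot p$, affinely in $(w,v)$, and keep $\zeta=(s,p)$ on $\N$ if it starts there. For $e=0$, $v=0$ and $w=u_*$, the curve $\zeta_*$ is a solution.

Set $V=p^\top e$. Write $\dot V=\dot p^\top\Pi e+\dot p^\top B\xi+p^\top\dot e$, and use $B^\top p=0$ and $Ab_i-Db_i\,F=[b_i,F]$. This gives
\begin{equation}\label{Vdot}
\dot V=\mu V+\rho|\Pi e|^2+\xi^\top\big(g(\zeta)+G(\zeta)w\big)+O\big(|e|^2(|e|+|v|)\big).
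\end{equation}
We therefore look for a mean input $w$ that enforces
\begin{equation}\label{want}
g(\zeta)+G(\zeta)w=\rho\xi .
\end{equation}

\emph{Step 2: the ideal mean input.} All objects below are smooth and periodic in $t$. We double the period when necessary, which makes any vector bundle over the circle trivial.

For $\zeta$ near $\zeta_*(t)$, let the columns of $K(t,\zeta)$ be an orthonormal basis of $\ker G(\zeta)$. If the kernel is zero, omit all terms containing $K$. Since $G$ is skew, $K^\top G=0$. Define
\[
\psi=K^\top g=K^\top(g+Gu_*(t)),\qquad \Psi=\psi-\rho K^\top\xi .
\]
We call $(\zeta,e)=(\zeta_*(t),0)$ the base point. Differentiating $B(x_*)^\top p_*=0$ gives $g+Gu_*=0$ there. Thus, at the base point, $\psi=0$ and $d\psi=K^\top d(g+Gu_*)$, where $d$ is the differential on $\N$ at fixed $t$.

Let $Y(t)$ be the coefficient of $w$ in $\dot\zeta$ at the base point. For $w\in\ker G$, \eqref{peq} gives
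\[
Yw=\sum_jw_j\,\big(b_j,\,-Db_j^\top p_*\big).
\]
For any vector field $h$, the derivative of $p^\top h(s)$ in the direction $(b_j,-Db_j^\top p)$ is $p^\top[b_j,h]$. Consequently
\begin{equation}\label{leg}
d\psi\,YK=K^\top LK,
\end{equation}
which is invertible by assumption.

Express $\dot\Psi$ through the differential equations of Step 1, and consider
\begin{equation}\label{weq}
(I-KK^\top)(g+Gw-\rho\xi)+K\dot\Psi=0 .
\end{equation}
This equation is affine in $(w,v)$. At the base point the coefficient of $w$ is $G+K\,d\psi\,Y$, and that of $v$ is $-\rho KK^\top$. The first matrix is invertible. Indeed, its two terms have orthogonal ranges, so a vector in its kernel lies in $\ker G$, and then vanishes by \eqref{leg}. Near the base point, \eqref{weq} therefore has a unique solution
\[
w=\hat w:=w_0(t,\zeta,e)+w_1(t,\zeta,e)v,
\]
with smooth coefficients. At the base point,
\[
w_0=u_*,\qquad w_1=\rho K(K^\top LK)^{-1}K^\top .
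\]
We now fix $\rho$ so small that
\begin{equation}\label{rho}
\Big(\tfrac12+\max_t\|w_1(t,\zeta_*(t),0)\|\Big)\kappa'<1 .
\end{equation}

Call the equations of Step 1 with $w=\hat w$ the \emph{ideal system}. Its only input is $v$. The two terms in \eqref{weq} are orthogonal, so each vanishes. Hence $\Psi$ is constant along the ideal system, and \eqref{want} holds if $\Psi=0$.

\smallskip
\emph{Step 3: a cone inequality.} Choose a periodic matrix $S(t)$ whose restriction to $T_{\zeta_*(t)}\N$ is onto, with kernel equal to the range of $YK$. Put $z=S(t)(\zeta-\zeta_*(t))$. By \eqref{leg}, $X=(z,\psi,e)$ is a coordinate system for $(\zeta,e)$, centered at the base point.

The ideal system has $X=0$ as a solution for $v=0$. The coefficient of $v$ in $\dot z$ at $X=0$ is $SYw_1=0$. Moreover, $\psi=O(|e|)$ when $\Psi=0$. On $\{\Psi=0\}$, and for bounded $v$, we thus have
\[
\dot z=H(t)z+\Delta,\qquad \Delta=O(|e|+|z|^2+|z||v|).
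\]
By Floquet's theorem, a periodic linear change of $z$ makes $H$ constant. Pick $\lambda\in(0,\mu/2)$ that is not the real part of an eigenvalue of $H$. After a further linear change, $z=(z_+,z_-)$ and $H=\operatorname{diag}(H_+,H_-)$, where
\[
z_+^\top H_+z_+\ge(\lambda+\gamma)|z_+|^2,\qquad z_-^\top H_-z_-\le(\lambda-\gamma)|z_-|^2
\]
for some $\gamma\in(0,\lambda/8]$.

By \eqref{Vdot} and \eqref{want}, there are $R_0,r_0,c_1,c_2>0$ such that the ideal system satisfies
\begin{equation}\label{ineq}
\dot V\ge\mu V+c_1|e|^2,\qquad |\Delta|\le c_2|e|+\tfrac\gamma2|z|
\end{equation}
whenever $\Psi=0$, $|X|\le R_0$ and $|v|\le2r_0$. For $Q=|z_+|^2-|z_-|^2$ it follows that
\[
\dot Q\ge2\lambda Q+2\gamma|z|^2-2|z||\Delta|\ge2\lambda Q-\frac{c_2^2}{\gamma}|e|^2 .
\]
Let $c_3=c_2^2/(\gamma c_1)$, and suppose that $V(0)>0$ and $z_-(0)=0$. Then $V$ remains positive. Since $\mu>2\lambda$, we get $\frac{d}{dt}(Q+c_3V)\ge2\lambda(Q+c_3V)$. Therefore, as long as \eqref{ineq} applies,
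\begin{equation}\label{cone}
V(t)\ge V(0)\exp(\mu t),\qquad |z_-|^2\le|z_+|^2+c_3V .
\end{equation}

\emph{Step 4: realization by admissible references.} Suppose that a continuous controller is stable with effort $\kappa$ on $(\E,u_*,r)$, with $r\le r_0$. By \eqref{rho}, we can choose $R\le R_0/4$ and $r'<r$ such that, on the ball $\B=\{|X|\le4R\}$, we have $x_d\in\E$, the norm $|p|$ is bounded away from zero, and
\begin{equation}\label{room}
|\hat w-v/2-u_*|\le r'\qquad\text{for all }|v|\le\kappa'r .
\end{equation}
Take $\eps\le(\kappa'-\kappa)r$ so small that $\eps<R$, that $2c_2\eps<\lambda R/4$, and that on $\B$
\begin{equation}\label{inside}
\Psi=0,\quad |e|\le2\eps,\quad |z_+|\le R,\quad |z_-|^2\le|z_+|^2+c_3V\quad\Longrightarrow\quad|X|\le3R .
\end{equation}
This is possible because $\psi$ and $V$ are $O(\eps)$ in \eqref{inside}. Let $\delta\le\min\{\eps,\delta_0\}$ be given by (S).

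For each $a$ with $|a|\le R$, consider the initial condition
\[
z_+=a,\qquad z_-=0,\qquad\psi=0,\qquad e=\delta p/|p| .
\]
It determines $x(0)$, $x_d(0)$ and $p(0)$. Since $\xi(0)=0$, it has $\Psi(0)=0$ and $V(0)=\delta|p(0)|$. Fix $T$ such that $V(0)\exp(\mu T)$ exceeds the supremum of $V$ on $\B$ for every $a$.

Apply Lemma~\ref{lem:loop} with $u_d=u_*+\omega$. Here $\Phi[\omega]=\hat w-v/2-u_*$ is evaluated along the closed loop and \eqref{peq} until $X$ reaches $\partial\B$, and is zero afterwards. The map is causal, and it is bounded by $r'$ because of \eqref{stab} and \eqref{room}. While $X$ remains inside $\B$, we have $w=u_d+v/2=\hat w+\dot\theta$. Thus
\[
\dot X=\mathcal F(t,X,v)+\mathcal G(t,X)\dot\theta,
\]
where $\mathcal F$ is the right-hand side of the ideal system and $\mathcal G$ is smooth.

Let $\bar X$ solve the ideal system with the same initial state and the same signal $v(t)$. As long as both solutions are in $\B$, integration by parts gives
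\[
X(t)-\bar X(t)=\int_0^t\big(\mathcal F(\cdot,X,v)-\mathcal F(\cdot,\bar X,v)\big)+\mathcal G(t,X(t))\theta(t)-\int_0^t\dot{\mathcal G}\,\theta .
\]
The total derivative $\dot{\mathcal G}$ is bounded independently of $a$ and $\eta$, because $u$ and $u_d$ are. By Gronwall's inequality we can fix $\eta$, independently of $a$, so that $|X-\bar X|\le\eps$ on this part of $[0,T]$. In particular $|\bar e|\le2\eps$.

\smallskip
\emph{Step 5: a retraction.} By \eqref{cone} and the choice of $T$, one of $X,\bar X$ reaches $\partial\B$ at a first time $T_a<T$. By \eqref{cone} and \eqref{inside}, this requires $|\bar z_+(T_a)|>R$. If the component $z_+$ is absent, we already have a contradiction.

Otherwise, whenever $|\bar z_+|\ge R/2$ on $[0,T_a]$, \eqref{ineq} gives
\begin{equation}\label{cross}
\frac{d}{dt}|\bar z_+|\ge\frac{\lambda R}2-2c_2\eps-2\gamma R\ge\frac{\lambda R}4-2c_2\eps>0 .
\end{equation}
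So there is exactly one time $\tau(a)<T_a$ at which $|\bar z_+|=R$.

Fix $a$ and $t'\in(\tau(a),T_a)$. We claim that $v\in L^1[0,t']$ depends continuously on the parameter at $a$. Argue by induction over the finitely many intervals $I_j\cap[0,t']$. If $\Phi[\omega]$ is continuous in $L^1$ up to $t_j$, then \eqref{omega} makes $u_d$ continuous in $C^\infty$ through the next interval. The reference then stays in $\E$ for nearby parameters, so $u$ is continuous in $L^1$ by (C). It follows that $X$ is continuous in the uniform norm and stays inside $\B$. Hence $\Phi[\omega]$ is continuous in $L^1$ on that interval too.

Thus $\bar X$ depends continuously on $a$, and by \eqref{cross} so does $\tau(a)$. The continuous map $a\mapsto\bar z_+(\tau(a))$ sends the ball $|a|\le R$ to its boundary. It fixes the boundary, where $\tau(a)=0$. No such retraction exists, and the proof is complete.
\end{proof}

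\begin{remark}
The matrices $G$ and $L$ are those of the Goh and generalized Legendre conditions of optimal control \cite{AS}. Our nondegeneracy is closely related to the minimal order property of \cite{CJT}. No sign condition is imposed, so Proposition~\ref{prop:main} covers cases in which the quadratic terms do restore controllability. The function $V$ acts as a Chetaev function, and Step~5 is Wa\.zewski's retract argument \cite[Ch.~X]{Har}. Continuity of the controller is used only in that step.
\end{remark}

\subsection{Dynamic Extension is Generically Unnecessary near Equilibria}

By an \emph{equilibrium} we mean a constant pair $(x_*,u_*)$ with $F(x_*,u_*)=0$ and $\operatorname{rank}B(x_*)=m$. Write $A_*=A(x_*,u_*)$ and $B_*=B(x_*)$.

\begin{proposition}\label{prop:generic}
Let $1\le m<n$. For all $(f,B)$ in a residual set of the Whitney $C^\infty$ topology, the following statements are equivalent at every equilibrium.
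\begin{itemize}
\item[E1)] There is $\kappa<2$ such that, for arbitrarily small $r>0$, some continuous controller is stable with effort $\kappa$ on a family $(\E,u_*,r)$ with $x_*\in\E$.
\item[E2)] The dual system $\dot p=A_*^\top p$, $y=B_*^\top p$ is detectable; that is, $(A_*,B_*)$ is stabilizable.
\item[E3)] There is a constant local CCM: for some $M=M^\top>0$ and $\lambda>0$, and all $(x,u)$ near $(x_*,u_*)$,
\begin{equation}\label{ccm}
A(x,u)^\top M+MA(x,u)-2MB(x)B(x)^\top M\le-2\lambda M .
\end{equation}
\item[E4)] For some $M>0$, the feedback $u=u_d-B_*^\top Me$ is a universal tracker with zero effort on a family $(\E,u_*,r)$ with $x_*\in\E$, and the convergence is uniformly exponential.
\end{itemize}
\end{proposition}

\begin{proof}
Under E2, the Riccati equation $A_*^\top M+MA_*-2MB_*B_*^\top M=-I$ has a solution $M>0$, and E3 follows by continuity. Under E3, the feedback in E4 gives
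\[
\dot e=(A_*-B_*B_*^\top M+\Delta(t))e .
\]
Here $\|\Delta\|$ is as small as we wish when $\E$, $r$ and $e$ are small. So $e^\top Me$ decays exponentially, and E4 holds. Clearly E4 implies E1.

For the implication from E1 to E2, it suffices by Proposition~\ref{prop:main} to prove the following. For a generic system, every uncontrollable eigenvalue at every equilibrium is real and nonzero, and its left eigenvectors that annihilate $B_*$ satisfy item 2) of Assumption~\ref{ass}. Such an eigenvalue $\mu$ and eigenvector $p$ solve
\begin{equation}\label{jet}
f(x)+B(x)u=0,\qquad B(x)^\top p=0,\qquad A(x,u)^\top p=\mu p .
\end{equation}
We count dimensions in the space of $2$-jets of $(f,B)$ at a point.

Suppose that $\mu$ is real and $|p|=1$. The parameters $(u,p,\mu)$ range over a set of dimension $n+m$. For fixed parameters, \eqref{jet} consists of $2n+m$ independent affine equations in the jet, since they can be solved successively for $B(x)$, $f(x)$ and $Df(x)$. The jets that admit a solution with $\mu=0$ therefore have codimension at least $n+1$.

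Next define a polynomial $P$ in the jet and the parameters. For even $m$, let $P=\det G$. For odd $m$, let $P=k^\top Lk$, where $k$ is the vector of signed Pfaffians of the principal submatrices of $G$ of order $m-1$, and $k=1$ if $m=1$. This vector spans $\ker G$ when $\operatorname{rank}G=m-1$, and is zero otherwise. If $P\ne0$, then $G$ has maximal, hence locally constant, rank and the mode is nondegenerate.

For fixed parameters, $P$ does not vanish identically on the affine space \eqref{jet}. Indeed, we may take $B(x)$ of full rank, choose the $Db_i(x)$ to obtain any skew matrix $G$, and use $D^2f(x)$ to add any symmetric matrix to $L$. So the jets that admit a real solution with $P=0$ also have codimension at least $n+1$.

Finally, let $\mu$ be nonreal. Then $\operatorname{Re}p$ and $\operatorname{Im}p$ are independent, and \eqref{jet} consists of $3n+2m$ independent real equations. With $p$ taken projectively, there are $2n+m$ real parameters. The codimension is at least $n+m\ge n+1$.

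The three exceptional sets are semialgebraic, so they are finite unions of manifolds of codimension greater than $n$. By Thom's jet transversality theorem \cite{GG}, the systems whose $2$-jets avoid them at all $x\in\R^n$ form a residual set.
\end{proof}

\begin{remark}
E2 is a metric-free counterpart of the detectability condition in \cite{YWM}, and E4 is a constant-gain form of the damping injection used there. The metric in E3 is local in both $x$ and $u$, so the Killing equations of \cite{MS,YWM} are not asserted. The proposition is not vacuous: uncontrollable equilibria survive perturbations of the system, as is known from the study of control bifurcations \cite{KKC}. See Section~\ref{sec:ex1}.
\end{remark}

\section{Further Results}\label{sec:further}

The uncontrollable eigenvalues of a driftless system at rest are zero, so Section~\ref{sec:main} does not apply. In this case the mirror construction can be made exact. This removes both the nondegeneracy and the continuity assumptions, and shows that the constant two is optimal.

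\subsection{An Exact Mirror Invariant}

We use the following consequence of the Darboux and Darboux--Givental theorems \cite{AG}. If a symplectic form has constant rank when restricted to a submanifold, then near each of its points there are symplectic coordinates in which the submanifold is a linear subspace.

\begin{lemma}\label{lem:mirror}
Let $B$ have rank $m<n$ on a nonempty open set. After a translation, this set contains the origin and the following holds. There are a unit vector $p_*$ and smooth functions $W(q,y)\in\R$, $a(q,y)\in\R^m$ and $C(q,y)\in\R^{m\times m}$, defined near $(0,0)$, such that $C(0,0)=I$ and
\begin{gather}
\nabla_qW^\top B(q)\nu+\nabla_yW^\top B(y)\nu'=a^\top(\nu+C\nu')\qquad\text{for all }\nu,\nu'\in\R^m,\label{W1}\\
W(q,y)\le2|q-y|-\tfrac12|y|^2,\qquad W(\delta p_*,0)=\delta+O(\delta^2).\label{W2}
\end{gather}
\end{lemma}

\begin{proof}
Among the points of $\N$ over the given set with $|p|=1$, choose one at which $G$ has the largest rank. Translate it to $\zeta_*=(0,p_*)$. Then $G$ has constant rank on $\N$ near $\zeta_*$.

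Let $h(q,p)=B(q)^\top p$ and $\ell=Dh(\zeta_*)$. Up to sign, $G$ is the matrix of Poisson brackets of the components of $h$. So the kernel of the canonical symplectic form on $\N=\{h=0\}$ is isomorphic to $\ker G$, and has constant dimension. By the result quoted above, there is a local symplectic map $\chi$ with $\chi(0)=\zeta_*$ that takes $\ker\ell$ to $\N$. Composing with a linear symplectic map, we may arrange that $D\chi(0)=I$. Since $h\circ\chi$ vanishes on $\ker\ell$ and $\ell$ is onto, Hadamard's lemma gives
\begin{equation}\label{had}
h(\chi(\zeta))=E(\zeta)\,\ell\zeta,\qquad E(0)=I,
\end{equation}
with a smooth matrix $E$.

As $B(0)^\top$ is onto, there is a matrix $S$ with $\ell(s,Ss)=0$ for all $s$. With $s=(q+y)/2$, put
\[
W_2(q,y)=(q-y)^\top Ss-|s|^2,\qquad \zeta_1=(q,\nabla_qW_2),\qquad\zeta_2=(y,-\nabla_yW_2).
\]
The pairs $(\zeta_1,\zeta_2)$ form a linear space $\Lambda_0$, which is Lagrangian for the difference of the symplectic forms of the two factors. On $\Lambda_0$ we have $\zeta_1+\zeta_2=2(s,Ss)$, and hence $\ell\zeta_2=-\ell\zeta_1$.

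The image $\Lambda=(\chi\times\chi)(\Lambda_0)$ is Lagrangian, with tangent space $\Lambda_0$ at $(\zeta_*,\zeta_*)$. It is therefore locally a graph over the two position variables, of the form
\[
\Lambda=\big\{\big((q,\nabla_qW),\,(y,-\nabla_yW)\big)\big\},\qquad W=p_*^\top(q-y)+W_2+O(|q|^3+|y|^3).
\]
Near the origin, $|\nabla_qW|\le2$ and $W(y,y)\le-|y|^2/2$. This proves \eqref{W2}.

Now let $(\zeta_1,\zeta_2)\in\Lambda_0$ be the preimage of the point of $\Lambda$ over $(q,y)$. By \eqref{had},
\[
B(q)^\top\nabla_qW=E(\zeta_1)\ell\zeta_1,\qquad B(y)^\top\nabla_yW=-E(\zeta_2)\ell\zeta_2=E(\zeta_2)\ell\zeta_1 .
\]
So \eqref{W1} holds with $a=E(\zeta_1)\ell\zeta_1$ and $C^\top=E(\zeta_2)E(\zeta_1)^{-1}$.
\end{proof}

By \eqref{W1}, $W$ is conserved when two copies of the system move with nearly opposite velocities, $\nu=-C\nu'$. By \eqref{W2}, a positive value of $W$ keeps the copies apart. It also keeps them near the origin for as long as they are close to each other.

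\subsection{Obstruction for All Causal Controllers}

Consider a driftless system with $k\ge0$ integrators on each input,
\begin{equation}\label{ext}
\dot q=B(q)\nu,\qquad\nu^{(k)}=u,\qquad q\in\R^n .
\end{equation}
Its state is $x=(q,\boldsymbol\nu)$, where $\boldsymbol\nu=(\nu,\dots,\nu^{(k-1)})$. For $k=0$ we have $x=q$ and $\nu=u$. A \emph{rest state} is one with $\boldsymbol\nu=0$.

\begin{proposition}\label{prop:driftless}
Let $B$ have rank $m<n$, let $\E$ contain a rest state of \eqref{ext}, and let $r>0$. Suppose that a controller, continuous or not, is stable with effort $\kappa<2$ on $(\E,0,r)$. Then for every small $\delta>0$ there are an initial state and a reference, admissible on $[0,\infty)$, with
\[
|e(0)|=\delta,\qquad|e(t)|\ge\delta/4\quad\text{for all }t\ge0 .
\]
In particular, there is no universal tracker with effort below two.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:mirror} on $\{q:(q,0)\in\E\}$. Put $\sigma=\nu+C(q,q_d)\nu_d$, so that $W=W(q,q_d)$ satisfies $\dot W=a^\top\sigma$. Let $D=d/dt$ and $\boldsymbol\sigma=(\sigma,\dots,\sigma^{(k-1)})$. The Leibniz rule gives
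\[
\boldsymbol\sigma=\boldsymbol\nu+\boldsymbol\nu_d+O\big((|x|+|x_d|)(|\boldsymbol\nu|+|\boldsymbol\nu_d|)\big),\qquad
(D+1)^k\sigma=u+Cu_d+\Gamma(x,x_d),
\]
where $\Gamma$ is smooth and $\Gamma(0,0)=0$. Define
\[
\phi=u_d-\tfrac12(u+Cu_d+\Gamma)=-\tfrac12v+\tfrac12(I-C)u_d-\tfrac12\Gamma .
\]
Fix $\kappa'\in(\kappa,2)$ and $r'\in(\kappa'r/2,r)$. Choose a small closed ball $\B$ around $(x,x_d)=(0,0)$ on which $x_d\in\E$, on which $|\phi|\le r'$ whenever $|u_d|\le r$ and $|v|\le\kappa'r$, and on which
\[
|\boldsymbol\sigma-\boldsymbol\nu-\boldsymbol\nu_d|\le\tfrac12(|\boldsymbol\nu|+|\boldsymbol\nu_d|).
\]
Since $|\boldsymbol\nu-\boldsymbol\nu_d|\le|e|$, the last inequality implies
\begin{equation}\label{nu}
|\boldsymbol\nu_d|\le|\boldsymbol\sigma|+\tfrac32|e| .
\end{equation}

Take $\eps\le(\kappa'-\kappa)r$ so small that the bounds $|e|\le\eps$, $|q_d|^2\le4\eps$ and $|\boldsymbol\nu_d|\le3\eps$ place $(x,x_d)$ in the interior of $\B$. Start from $x_d(0)=0$ and $x(0)=(\delta p_*,0)$. For small $\delta$, \eqref{stab} applies and $W(0)\ge3\delta/4$.

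Use Lemma~\ref{lem:loop} with $\omega=u_d$, taking $\Phi=\phi$ until $(x,x_d)$ reaches $\partial\B$ and $\Phi=0$ afterwards. Up to that time,
\[
(D+1)^k\sigma=2\dot\theta,\qquad\boldsymbol\sigma(0)=0 .
\]
Let $\Theta$ solve $(D+1)^k\Theta=2\theta$ with zero initial data. Since $\theta(0)=0$, the function $\dot\Theta$ solves the same initial value problem as $\sigma$, so $\sigma=\dot\Theta$. The filters $D^j(D+1)^{-k}$ with $j\le k$ are stable and proper. Thus $\|\Theta\|_{L^\infty}$, $\|\Theta\|_{L^1}$ and $|\boldsymbol\sigma|$ are $O(\eta)$.

Both $a$ and $\dot a$ are bounded in $\B$, independently of $\eta$. Therefore
\[
W(t)-W(0)=a(t)^\top\Theta(t)-\int_0^t\dot a^\top\Theta=O(\eta),
\]
uniformly in $t$. Choose $\eta$ so that $W\ge\delta/2$ and $|\boldsymbol\sigma|\le\eps$. Then \eqref{W2} and \eqref{nu} give
\[
|q-q_d|\ge\delta/4,\qquad|q_d|^2\le4\eps,\qquad|\boldsymbol\nu_d|\le3\eps .
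\]
So $\partial\B$ is never reached, and these bounds hold for all time.
\end{proof}

\subsection{The Zero--Two Law}

\begin{proposition}\label{prop:02}
Consider $\dot x=B(x)u$. Suppose that, on a neighborhood of the closure of a nonempty $\E$, the matrix $B$ has rank $m$ and the iterated Lie brackets of its columns span $\R^n$. For every $r>0$, the infimum of the efforts of universal trackers on $(\E,0,r)$ is
\[
0\quad\text{if }m=n,\qquad\qquad 2\quad\text{if }m<n .
\]
\end{proposition}

\begin{proof}
For $m=n$, the feedback $u=B(x)^{-1}(B(x_d)u_d-e)$ gives $\dot e=-e$ and has zero effort. For $m<n$, the lower bound is Proposition~\ref{prop:driftless} with $k=0$.

For the upper bound, let $|e(0)|\le\delta$. By the Chow--Rashevskii theorem \cite{AS} and compactness, an input bounded by $r$ steers $x(0)$ to $x_d(0)$ in a time $\tau$ that tends to zero uniformly with $\delta$. Use this motion to extend the reference backwards to $[-\tau,0]$. For $c>0$, apply
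\[
u(t)=(1+c)\,u_d\big((1+c)t-\tau\big)\quad\text{for }t<\tau/c,\qquad u=u_d\quad\text{afterwards}.
\]
This controller is causal, since $(1+c)t-\tau\le t$ on the first interval. There it gives $x(t)=x_d((1+c)t-\tau)$, so $|e|=O(\tau)$. From time $\tau/c$ on, $e=0$. Finally $|v|\le(2+c)r$, and $c$ is arbitrary.
\end{proof}

\begin{remark}
The threshold depends neither on the dimensions nor on the number of brackets needed for controllability. It has a simple meaning: a correction of size $2r$ is what the controller needs to reverse a reference input of size $r$. With less, the reference can always move opposite to the plant. Compared with \cite{Liz}, Proposition~\ref{prop:driftless} needs no splitting of the inputs and no regularity of the feedback, but it is formulated for uniform stability.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A Nonholonomic Integrator with Unstable Drift}\label{sec:ex1}

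Consider
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_3+x_1u_2-x_2u_1 .
\]
The origin alone is easy to reach. First bring $(x_1,x_2)$ to zero in unit time along a straight line, and let $c$ be the resulting value of $x_3$. Then follow $x_1=|c|^{1/2}\alpha(t)$ and $x_2=\operatorname{sgn}(c)|c|^{1/2}\beta(t)$ for one more unit of time, where $\alpha,\beta$ vanish at both ends and
\[
\int_0^1\exp(-t)\,(\alpha\dot\beta-\beta\dot\alpha)\,dt=-1 .
\]
This motion ends at the origin. Its input depends continuously on $x(0)$ and tends to zero with it.

However, Assumption~\ref{ass} holds at the origin with $p_*=(0,0,1)$, $\mu=1$ and $G_{12}=2$. So no continuous controller of zero effort is stable for all nearby references. With $p_3=1$, the system \eqref{jet} has eight equations in the eight unknowns $(x,u,p_1,p_2,\mu)$, and its Jacobian at this solution is invertible. By the implicit function theorem, the obstruction persists under all smooth $C^2$-small perturbations of $(f,B)$.

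\subsection{Two-Sided Electrostatic Microactuator}

A normalized two-electrode version of the actuator studied in \cite{YWM} is
\[
\ddot q+b\dot q+k(q)=Q_1^2-Q_2^2,\qquad\dot Q_1=-(1-q)Q_1+u_1,\qquad\dot Q_2=-(1+q)Q_2+u_2,
\]
with $b>0$ and a smooth spring force satisfying $k(0)=0$. At the origin, the uncontrollable eigenvalues are the roots of $\mu^2+b\mu+k'(0)$. If $k'(0)>0$, they are stable and a local CCM exists.

If $k'(0)<0$, as for a buckled suspension, there is a root $\mu>0$. In the coordinates $(q,\dot q,Q_1,Q_2)$ we have $p_*=(\mu+b,1,0,0)$, $G=0$ and $L=\operatorname{diag}(2,-2)$. Proposition~\ref{prop:main} applies, although the electrodes can pull in both directions. At an equilibrium with $q=0$ and $Q_1=Q_2\ne0$, the linearization is controllable. A bias charge is thus necessary and sufficient for continuous zero-effort tracking around the unstable position.

\subsection{A Degenerate Mode}

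Nondegeneracy cannot be dropped from Proposition~\ref{prop:main}, nor genericity from Proposition~\ref{prop:generic}. Consider Kawski's system \cite{Kaw}
\[
\dot x_1=x_1+x_2^3,\qquad\dot x_2=u .
\]
Its linearization at the origin is not stabilizable, so there is no CCM near that point. Here $G=L=0$. We construct a continuous universal tracker with zero effort on $(\E,0,1)$, where $\E$ is the unit ball.

Let $y$ be the second component of $x_d$. Then $\dot e_1=e_1+\varphi e_2$ and $\dot e_2=v$, where
\[
\varphi=3y^2+3ye_2+e_2^2\ge\max\{e_2^2/4,\ 3y^2/4\}.
\]
If $e(0)=0$, take $v=0$. Otherwise set
\[
h=|e(0)|^{1/6}\exp(-t),\qquad d=h^2+h^{2/3}y^2,\qquad k=16/d,\qquad\sigma=e_2+ke_1,
\]
and apply $v=-4\sigma-\dot ke_1-k(e_1+\varphi e_2)$. Then $\dot\sigma=-4\sigma$. For small $e(0)$ we obtain $|\sigma|\le17h^4$, and also $|e_2|\le17h$ as long as $|e_1|\le h^3$.

Suppose that $|e_1|=h^3$ at some time. If $h^{2/3}y^2\le h^2$, then $k\ge8/h^2$ and $|e_2|\ge7h$. Otherwise $k\ge8h^{-2/3}y^{-2}$. In both cases $k\varphi\ge6$, so
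\[
\frac{d}{dt}|e_1|\le-5h^3+O(h^4)<\frac{d}{dt}h^3 .
\]
Hence $|e_1|<h^3$ throughout. Since $\varphi=O(h^{-2/3}d)$ and $|\dot d|\le2d+2h^{1/3}d^{1/2}$, we get $e=O(h)$ and $v=O(h^{1/3})$. This proves (S) and (T) with $\kappa=0$. Property (C) follows from continuous dependence of solutions when $e(0)\neq0$, and from the bound on $v$ when $e(0)=0$.

\section{Concluding Remarks}\label{sec:end}

Near the equilibria of a generic system, continuous controllers of effort below two can track all references only when a constant local CCM exists. Memory, time variation and non-Lipschitz gains do not enlarge this class of systems, although they do so for the stabilization of a single point. For underactuated bracket-generating driftless systems, two is exactly the threshold for universal asymptotic tracking.

The negative results use reference inputs with no common bound on their derivatives, and they make no claim about rate-limited references or controllers with preview. Three questions remain: 1) whether Proposition~\ref{prop:main} holds for discontinuous controllers; 2) whether it extends to neutral modes and to nonperiodic references, which would be a step towards a global metric; and 3) whether the infimum two in Proposition~\ref{prop:02} is attained.

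\end{document}
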